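# Towards Condition-Free Decentralized Learning: Sparse Communication Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse data allow decentralized methods to send short messages. In known methods for general convex losses, however, the total traffic is polynomial in the condition number, the sample size or the inverse accuracy, or else quadratic in the dimension $d$. We show that all of these costs can be avoided. Our algorithm, DSCA, minimizes any sum of convex Lipschitz losses with $s$-sparse subgradients to high accuracy, on any connected network, with $\tilde O(ds)$ bits per link in total. No smoothness or strong convexity is needed. For root finding with monotone operators the cost is $\tilde O(d(s\sigma^2+s^{1/3}\tau^{2/3}))$, where $\sigma$ measures how far the components are from gradients and $\tau$ is the strength of a bilinear coupling. Ill-conditioning alone therefore has no polynomial cost in communication.

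## 1 Introduction

Consider a connected network of $N$ nodes, each of which stores $q$ samples and talks only to its neighbors. With $m=Nq$ convex losses $f_i$, a common regularizer $f_0$ and a convex set $\mathcal X\subset\mathbb R^d$, all nodes wish to solve

$$\min_{x\in\mathcal X}\ F(x)=f_0(x)+\sum_{i=1}^m f_i(x).\tag{1}$$

In many applications a sample has only $s\ll d$ nonzero features, and the gradient of its loss is equally sparse.

Shen et al. (2018) used this fact in their method DSBA, which relays sparse operator differences instead of dense iterates. DSBA also handles sums of monotone operators, and hence saddle-point problems such as AUC maximization. A node receives $O(Ns)$ numbers per iteration for $O((\kappa+\kappa_g+q)\log\frac1\epsilon)$ iterations, where $\kappa$ and $\kappa_g$ are the condition numbers of the problem and of the graph.

Two difficulties remain. First, this total is at least $Nqs$, the size of the entire dataset. Second, it grows with $\kappa$, which is large under weak regularization and infinite for the hinge loss. Cutting-plane methods avoid both difficulties, but they exchange about $d$ dense vectors and gain nothing from sparsity. This leaves open how much sparsity can reduce the *total* communication.

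We address this question with Decentralized Sparse Centroid Aggregation (DSCA). The nodes share a log-concave density and evaluate their operators at a centroid of it. They then broadcast one sparse operator difference, sampled according to its spread under that density. Each broadcast removes a fixed fraction of the mass of the density, and this limits the number of broadcasts. Our contributions are as follows.

1. DSCA solves (1) with $\tilde O(ds)$ bits on each link. The accuracy, the number of nodes and the number of samples enter only through logarithms, and $\kappa$ and $\kappa_g$ do not enter. For polylogarithmic $s$ this is optimal up to logarithmic factors. To our knowledge, the best earlier bounds of this kind were $\tilde O(d^2)$ for general losses and $\tilde O(d^{3/2}s)$ for two-party linear programs with two-sided constraints.
2. For nonlinear monotone operators the cost is $\tilde O(ds\sigma^2)$, where $\sigma$ is an angle parameter. It equals $1$ for subdifferentials. It is $O(1)$ whenever the skew part of each Jacobian is dominated by the symmetric part at the same point, however much the Jacobian varies between points.
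3. A sparse bilinear coupling of relative strength $\tau$ adds only $\tilde O(ds^{1/3}\tau^{2/3})$ bits. The known bounds for first-order methods that exchange dense vectors are linear in the coupling strength.

## Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_P^2=x^\top Px$. The projection onto $\mathcal X$ in the norm $\|\cdot\|_P$ is $\mathrm{Proj}_P$. A vector is $s$-sparse if it has at most $s$ nonzero entries, where $1\le s\le d$. The notation $\tilde O$ hides powers of the logarithm $\Lambda$ defined in Section 4.

## 2 Related Work

**Table 1.** Total communication per link for problem (1), up to logarithmic factors. The DSBA-s entry is the traffic received by a node.

| Method | Communication | Scope |
|---|---|---|
| Forwarding the data | $Nqs$ | linear predictors |
| DSBA-s (Shen et al., 2018) | $Ns(\kappa+\kappa_g+q)$ | smooth, strongly convex |
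| Acceleration on a tree (Scaman et al., 2017) | $d\sqrt\kappa$ | smooth, strongly convex |
| Cutting planes (Tsitsiklis & Luo, 1987) | $d^2$ | convex |
| Interior point (Gholizadeh & Jiang, 2025) | $d^{3/2}s$ | linear programs, two nodes |
| DSCA (this paper) | $ds$ | convex |

**Deterministic Methods:** Tsitsiklis & Luo (1987) initiated the study of the bit complexity of convex optimization. In feasibility problems a cut is a single violated constraint, so it is as sparse as the data (Vempala et al., 2020; Blikstad et al., 2022). For a sum of losses the cut is a full subgradient, which is dense. For saddle-point problems, gradient-span methods need a number of rounds linear in the coupling strength (Beznosikov et al., 2020; Luo et al., 2026).

**Stochastic Methods:** Gradient compression shortens messages but retains a polynomial dependence on $\kappa$ (Kovalev et al., 2021). For least squares, row sampling with iterative refinement removes that dependence (Ghadiri et al., 2024), and with sparse rows it yields $\tilde O(ds)$. Related sparsifiers exist for losses that satisfy growth conditions (Jambulapati et al., 2024). For arbitrary losses with fixed supports, Ghadiri et al. (2024) use $\tilde O(ms^2)$ bits on a blackboard. The closest result to ours is the bound of Gholizadeh & Jiang (2025) in Table 1. They also note a bound of $\tilde O(d^{3/2}+ds)$ for one-sided constraints, and van den Brand et al. (2026) obtain the same exponent $3/2$ for flows.

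**Techniques We Build On:** Our anchor point comes from SVRG (Johnson & Zhang, 2013). The continuous exponential weights and the volume argument come from universal portfolios (Cover, 1991; Blum & Kalai, 1999). The average tilted by a learning rate appears in MetaGrad (van Erven & Koolen, 2016). Counting samples with a volume potential is in the spirit of online row sampling (Cohen et al., 2016). Our treatment of the coupling adapts hybrid extragradient steps (Solodov & Svaiter, 1999) and their use under data similarity (Beznosikov et al., 2021).

## 3 Preliminary

### 3.1 Monotone Operator

For an operator $A$ define

$$G_A(x,y)=\langle A(x)-A(y),x-y\rangle .$$

The operator is *monotone* if $G_A\ge0$. It is *$\mu$-strongly monotone* if $G_A(x,y)\ge\mu\|x-y\|^2$, and *$\frac1L$-cocoercive* if $G_A(x,y)\ge\frac1L\|A(x)-A(y)\|^2$.

Operators may be set-valued, as subdifferentials are. In that case $A(x)$ denotes a chosen element, and every assumption must hold for all choices. The nodes use a fixed selection rule.

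### 3.2 Log-concavity and Sparsification

We use two published facts.

**Fact 1** (see Lovász & Vempala, 2007). Linear images of log-concave random vectors are log-concave. A real log-concave $X$ with $\mathbb EX^2=a^2$ satisfies $\Pr(|X|>ta)\le e^{1-t}$ for all $t>1$.

**Fact 2** (Batson et al., 2012). Let $Q=\sum_ih_ih_i^\top$ with $h_i\in\mathbb R^k$, and let $\xi\in(0,1)$. There are weights $w_i\ge0$, of which $O(k/\xi^2)$ are nonzero, such that
$$(1-\xi)Q\preceq\sum_iw_ih_ih_i^\top\preceq(1+\xi)Q .$$

## 4 Problem Formulation

Let $\mathcal X$ be a convex body known to all nodes, scaled to lie in the unit ball. We consider

$$B(x)=B_0(x)+\sum_{i=1}^mA_i(x)+Kx,\qquad K=\sum_{i=1}^m\big(a_ib_i^\top-b_ia_i^\top\big).\tag{2}$$

The operator $B_0$ is known to everyone. Each $A_i$ and each pair $(a_i,b_i)$ is held by one node. Zero terms are allowed, and $m\ge N$. We call the problem *uncoupled* if all pairs are zero.

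Put $G=G_B$ and $M=\sum_i(a_ia_i^\top+b_ib_i^\top)$. The nodes know numbers $s$, $V\ge1$, $\sigma\ge1$ and $\tau\ge0$ for which the following conditions hold on $\mathcal X$.

**(i) (Sparsity)** The vectors $A_i(x)$, $a_i$ and $b_i$ are $s$-sparse. These vectors and $B_0(x)$ have norm at most $V$.

**(ii) (Angle)** For all $x,y,z$,
$$\sum_{i=1}^m|\langle A_i(x)-A_i(y),x-z\rangle|\le\sigma\big(G(x,y)+G(y,z)+G(z,x)\big).$$

**(iii) (Coupling)** For all $x,y$, we have $\|x-y\|_M^2\le\tau\,G(x,y)$.

Taking $z=y$ in (ii) shows that $B$ is monotone. We assume that there is a solution, meaning a point $z^*\in\mathcal X$ and a value $B(z^*)$ with $\langle B(z^*),w-z^*\rangle\ge0$ for all $w\in\mathcal X$. Every root of $B$ in $\mathcal X$ qualifies. We measure error by

$$\Phi(x)=\langle B(x),x-z^*\rangle\ \ge\ G(x,z^*)\ \ge\ 0 .\tag{3}$$

If $B=\partial F$, then $\Phi(x)\ge F(x)-F(z^*)$. If $B$ is $\mu$-strongly monotone, then $\Phi(x)\ge\mu\|x-z^*\|^2$. For a target accuracy $\epsilon\in(0,\frac12)$ we set

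$$\Lambda=\log\big(mdV\sigma(1+\tau)/\epsilon\big).$$

Condition (ii) is a relative of classical angle-boundedness (see Baillon & Haddad, 1977). The next proposition gives three ways to verify it.

**Proposition 1.** *Suppose that $B_0$ and all $A_i$ are monotone.*

*(a) If each $A_i$ is the subdifferential of a convex function, then (ii) holds with $\sigma=1$.*

*(b) Suppose that each $A_i$ is continuously differentiable and that, at every point, its Jacobian $D$ satisfies*
$$|u^\top(D-D^\top)v|\le2\varrho\,(u^\top Du)^{1/2}(v^\top Dv)^{1/2}\quad\text{for all }u,v.$$
*Then (ii) holds with $\sigma=O(1+\varrho)$.*

*(c) If $B_0=m\mu I$ and each $A_i+\mu I$ is $\frac1L$-cocoercive, then (ii) holds with $\sigma=\sqrt{L/\mu}$.*

*Proof.* See Section 9.1.

Part (c) is the setting of Shen et al. (2018). Parts (a) and (b) show that $\sigma$ can remain constant while the condition number is arbitrarily large or infinite.

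## 5 Decentralized Sparse Centroid Aggregation

DSCA runs for $T$ phases. A phase consists of $J$ epochs, and the step sizes within an epoch add up to $\Delta$. The parameters are

$$\begin{gathered}
\delta=\frac{\epsilon}{16},\qquad \xi=\min\Big\{\frac12,\Big(\frac s\tau\Big)^{1/3}\Big\},\qquad R=\max\{1,3\xi\tau\},\qquad J=\lceil8R\rceil,\\
\alpha_1=\dots=\alpha_m=\alpha=\frac1{100\sigma},\qquad \alpha_0=\min\Big\{\alpha,\frac1{10\sqrt R}\Big\},\qquad \Delta=\frac1{m+1},\\
W=30mV^2,\qquad \Theta=\frac{32W(d+1)^2}{\delta^2},\qquad \beta=\frac{\Theta}{J\Delta},\qquad T=\Big\lceil\log_3\frac{16mV^2}\epsilon\Big\rceil .
\end{gathered}$$

When $\tau=0$ we take $\xi=\frac12$. Before the first phase the nodes agree on a skew-symmetric approximation $\tilde K$ of $K$ and a positive definite matrix $P$, as described in Section 5.1.

**The shared density.** Define the convex body

$$\mathcal C=\{(t,tw):0\le t\le1,\ w\in\mathcal X\}\subset\mathbb R^{d+1},$$

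whose points we write as $(t,u)$. All nodes hold the same convex function $H$ on $\mathcal C$. Let $\pi_H$ be the distribution on $\mathcal C$ with density proportional to $e^{-H}$. The current iterate and the *spread* of a vector $v$ are

$$x=\frac{\mathbb E_{\pi_H}u}{\mathbb E_{\pi_H}t}\in\mathcal X,\qquad \|v\|_H=\big(\mathbb E_{\pi_H}\langle v,tx-u\rangle^2\big)^{1/2}.\tag{4}$$

The linear function $\langle v,tx-u\rangle$ has mean zero under $\pi_H$. Its absolute value on $\mathcal C$ is at most $2\|v\|$.

**The candidate updates.** Each phase has an anchor $y$, and each epoch has a center $c$. Put $\phi=\sum_iA_i(y)$, $\psi=B(y)$ and $\chi=\operatorname{sign}\langle\psi,x-y\rangle$. Define

$$\begin{aligned}
v_i&=A_i(x)-A_i(y)\qquad(1\le i\le m),\\
v_0&=B_0(x)+\phi+Kc+(\tilde K+P)(x-c)+\tfrac18\chi\psi .
\end{aligned}\tag{5}$$

Each $v_i$ with $i\ge1$ is $2s$-sparse and known to its owner. The vector $v_0$ is known to everyone. With the universal constant $C_0$ of Lemma 2, set

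$$\ell_j(t,u)=\langle v_j,tx-u\rangle,\qquad \omega_j=\max\Big\{1,\Big\lceil\frac{C_0\beta\|v_j\|_H}{\alpha_j}\Big\rceil\Big\},\qquad \omega=\sum_{j=0}^m\omega_j.\tag{6}$$

**Algorithm 1 (DSCA).** Start from a common point $y\in\mathcal X$. Repeat the following phase $T$ times, then output $y$.

1. Aggregate $\phi$ and $Ky$, and form $\psi$. Set $H=0$ and $c=y$.
2. Run $J$ epochs. In each epoch:
   - Aggregate $Kc$, and set the remaining time to $\Delta$.
   - While time remains, perform an *iteration*:
     - Compute (4)–(6). Let $\eta$ be the smaller of $1/\omega$ and the remaining time, and deduct $\eta$ from the remaining time.
     - Select index $j$ with probability $\eta\omega_j$. With probability $1-\eta\omega$, select nothing.
     - If $j$ is selected, broadcast $v_j$ unless $j=0$, and update
     $$H\leftarrow H+\frac\beta{\omega_j}\big(\alpha_j|\ell_j|-\ell_j\big).$$
   - Let $\bar x$ be the $\eta$-weighted average of the iterates of the epoch. Aggregate $K\bar x$, and update
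   $$c\leftarrow\mathrm{Proj}_P\Big(c-\tfrac12P^{-1}(K-\tilde K-P)(\bar x-c)\Big).$$
3. Replace $y$ by one iterate of the phase, drawn with probability proportional to its step size $\eta$.

**Remark 1.** The term $-\ell_j$ moves mass in the descent direction. The term $\alpha_j|\ell_j|$ removes a fraction of order $\alpha_j^2$ of the mass. Since $H$ vanishes at the apex of $\mathcal C$, the mass can fall only by a factor $e^{O(d\Lambda)}$. Condition (ii) controls the bias caused by the absolute values.

### 5.1 Implementation with Sparse Communication

The nodes build a spanning tree by flooding from a designated root. To *aggregate* a sum, they add its terms up the tree and broadcast the result.

In each iteration the integers $\omega_j$ are aggregated, with index $0$ assigned to the root. The root decides whether to select an index. If so, a token descends the tree with probabilities proportional to the subtree sums. The root also draws the index of the next anchor. Every node computes $H$, $x$, $c$ and $y$ from the broadcasts, so these objects are never transmitted. Transmitted real numbers are rounded to $O(\Lambda)$ bits, and Section 9.6 accounts for the error.

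It remains to supply $\tilde K$ and $P$.

**Lemma 1.** *With $O(ds\xi^{-2}\Lambda^4)$ bits per link, the nodes can agree on a skew-symmetric $\tilde K$ and a symmetric $P$ such that*

$$|u^\top(K-\tilde K)v|\le\|u\|_P\|v\|_P\ \text{ for all }u,v,\qquad \tfrac\delta6I\preceq P\preceq3\xi M+\tfrac\delta4I .$$

*An uncoupled problem needs no communication for this step.*

*Proof.* See Section 9.2.

Together with (iii), Lemma 1 gives

$$\|x-w\|_P^2\le R\,G(x,w)+\delta\qquad\text{for all }x,w\in\mathcal X.\tag{7}$$

## 6 Convergence Analysis

We show that one phase reduces the expected value of $\Phi$ by a constant factor, and we count its messages. Condition on the anchor $y$. For a quantity $Z_k$ defined at each iteration $k$ of the phase, write

$$\overline{\mathbb E}[Z]=\frac1{J\Delta}\,\mathbb E\sum_k\eta_kZ_k .$$

The next anchor $y^+$ then satisfies $\mathbb E\Phi(y^+)=\overline{\mathbb E}[\Phi(x)]$. Lemmas 3–5 are stated for unrounded messages.

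We begin with the loss of mass in a single update.

**Lemma 2.** *There is a universal constant $C_0$ with the following property. Let $0<\alpha'\le1$, and let $X$ be a real log-concave random variable with $\mathbb EX^2=a^2$. If $a\le\alpha'/C_0$ and $|\mathbb EX|\le\alpha'a/C_0$, then*

$$\mathbb E\,e^{X-\alpha'|X|}\le1-\alpha'a/C_0 .$$

*Proof.* See Section 9.3.

Accumulating these losses yields both a regret bound and a bound on the number of messages.

**Lemma 3.** *For every $w\in\mathcal X$ fixed at the start of the phase,*

$$\overline{\mathbb E}\Big[\sum_{j=0}^m\langle v_j,x-w\rangle\Big]\le\overline{\mathbb E}\Big[\sum_{j=0}^m\alpha_j|\langle v_j,x-w\rangle|\Big]+\delta .$$

*In expectation the phase has $O(d(\sigma^2+R)\Lambda)$ iterations, and $O(d\sigma^2\Lambda+R)$ of them broadcast a sparse vector.*

*Proof.* See Section 9.4.

Next we control the error from using $\tilde K+P$ in place of $K$. Define $r=(K-\tilde K-P)(x-c)$.

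**Lemma 4.** *We have $\|r\|_{P^{-1}}^2\le2\|x-c\|_P^2$. Moreover, for every $w\in\mathcal X$,*

$$\overline{\mathbb E}\Big[\langle r,x-w\rangle+\tfrac12\|x-c\|_P^2\Big]\le\frac{\|y-w\|_P^2}J .$$

*Proof.* See Section 9.5.

To combine the two bounds, put

$$h=|\langle\psi,x-y\rangle|,\qquad U_w=\sum_{i=1}^m|\langle v_i,x-w\rangle|,\qquad \Gamma_w=|\langle\psi,y-w\rangle| .$$

**Lemma 5.** *For every $w\in\mathcal X$ fixed at the start of the phase,*

$$\begin{aligned}
\overline{\mathbb E}\Big[\langle B(x),x-w\rangle+\frac h8\Big]\le{}&\frac{\Gamma_w}8+\frac{\|y-w\|_P^2}J+3\delta\\
&+\alpha\,\overline{\mathbb E}\Big[2U_w+|\langle B(x),x-w\rangle|+h+\Gamma_w+\sigma G(x,w)\Big].
\end{aligned}$$

*This inequality and the counts in Lemma 3 remain valid when messages are rounded to $O(\Lambda)$ bits per entry.*

*Proof.* See Section 9.6.

Applying Lemma 5 once at the anchor and once at the solution gives the main theorem.

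**Theorem 1.** *Under conditions (i)–(iii), on any connected network, DSCA gives all nodes a common point $y\in\mathcal X$ with $\mathbb E\Phi(y)\le\epsilon$. The expected number of bits on the busiest link is*

$$O\Big(d\,\big(s\sigma^2+s^{1/3}\tau^{2/3}\big)\,\Lambda^4\Big).$$

*For an uncoupled problem it is $O(ds\sigma^2\Lambda^3)$. The expected number of iterations is $O(d(\sigma^2+R)\Lambda^2)$.*

*Proof.* See Section 9.7.

By Markov's inequality, running DSCA with accuracy $p\epsilon$ gives $\Phi(y)\le\epsilon$ with probability at least $1-p$. This adds only $\log(1/p)$ to $\Lambda$.

**Remark 2.** Theorem 1 concerns communication, and Algorithm 1 uses the exact moments in (4). With shared randomness, these moments can instead be estimated by polynomial-time log-concave sampling (Lovász & Vempala, 2007). Lemma 2 leaves room for the resulting error in the mean, and overestimating $\|v\|_H$ by a constant factor changes only constants.

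## 7 Applications

### 7.1 Convex Risk Minimization

Take $B_0=\partial f_0$, $A_i=\partial f_i$ and no pairs. Proposition 1(a) and Theorem 1 give the following result.

**Corollary 1.** *Let $f_0,\dots,f_m$ be convex on a neighborhood of $\mathcal X$, with subgradients of norm at most $V$ on $\mathcal X$. Suppose that the subgradients of $f_1,\dots,f_m$ are $s$-sparse. Then DSCA finds $y$ with $\mathbb EF(y)-\min_{\mathcal X}F\le\epsilon$, using*

$$O\big(ds\log^3(mdV/\epsilon)\big)$$

*bits per link in expectation.*

This covers ridge, logistic and quantile regression, support vector machines and the Lasso. The support of a subgradient may vary with $x$.

A linear dependence on $d$ is necessary. Let one node hold the losses $|x_i-z_i|$ for $i\le d$, where $z$ is uniform on $\{\pm d^{-1/2}\}^d$, and let all other losses be zero. For $\epsilon=1/(10\sqrt d)$, the signs of the output reveal $z$ with probability at least $9/10$. By Fano's inequality, every link of a tree network must then carry $\Omega(d)$ bits. Corollary 1 is therefore optimal up to logarithms when $s$ is polylogarithmic.

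### 7.2 AUC Maximization

The saddle-point formulation of Ying et al. (2016), which Shen et al. (2018) use, has primal variables $(w,a,b)$ and one dual scalar $\theta$. The loss of a sample has three parts: a convex function of $(w,a,b)$ with an $O(s)$-sparse gradient, a quadratic term common to all samples, and a term bilinear in $w$ and $\theta$.

The bilinear terms add up to $\theta\langle\bar a,w\rangle$ for a single vector $\bar a$. For fixed-point data, aggregation makes $\bar a$ and the class proportion known exactly to all nodes. The last two parts can then be placed in the monotone operator $B_0$. The resulting problem is uncoupled with $\sigma=1$, so it costs $\tilde O(ds)$ bits per link.

### 7.3 Bilinear Saddle Points and Policy Evaluation

Consider

$$\min_w\max_\theta\ F_1(w)-F_2(\theta)+\sum_i\langle a_i,w\rangle\langle b_i,\theta\rangle,$$

where $F_1$ and $F_2$ are sums as in Corollary 1. This problem has the form (2), with pairs $(a_i,0)$ and $(0,b_i)$ and with $\sigma=1$. Condition (iii) holds if both

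$$F_1(w)-\frac1{2\tau}\sum_i\langle a_i,w\rangle^2\qquad\text{and}\qquad F_2(\theta)-\frac1{2\tau}\sum_i\langle b_i,\theta\rangle^2$$

are convex. The cost is then $\tilde O(d(s+s^{1/3}\tau^{2/3}))$ bits per link, with no smoothness assumption on $F_1$ or $F_2$.

Temporal-difference policy evaluation with discount $\gamma<1$ is another example. Suppose that the nodes hold complete episodes. Let $p_i$ and $p_i'$ be the $s$-sparse features before and after transition $i$, with zero features at terminal states. The linear part of the operator is $\sum_ip_i(p_i-\gamma p_i')^\top$. With $C=\sum_ip_ip_i^\top$, its symmetric part equals

$$(1-\gamma)C+\frac\gamma2\sum_i(p_i-p_i')(p_i-p_i')^\top+\frac\gamma2\sum_{i\text{ initial}}p_ip_i^\top .$$

This is the Hessian of a sum of sparse convex quadratics, so $\sigma=1$. The skew part is given by the pairs $\sqrt{\gamma/2}\,(p_i',p_i)$, for which $M\preceq C$. Hence (iii) holds with $\tau=1/(1-\gamma)$. The fixed point costs $\tilde O\big(d(s+s^{1/3}(1-\gamma)^{-2/3})\big)$ bits per link.

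## 8 Conclusion

A network can solve any sparse convex learning problem with about as much traffic per link as is needed to send $d$ samples. For monotone operators, the additional cost is controlled by the angle $\sigma$ and the coupling $\tau$.

We do not prove that the exponents of $s$, $\sigma$ and $\tau$ are optimal. In particular, $\sigma^2$ can be as large as $\kappa$, and it is open whether the exponent $2/3$ extends to nonlinear couplings. DSCA also pays for its savings in time, since each iteration takes a pass over the local data and a constant number of sweeps of the tree. Attaining the same communication with fewer rounds and cheaper iterations is a natural next step.

## References

Baillon, J.-B. and Haddad, G. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.*, 1977.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

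Bentley, J. and Saxe, J. Decomposable searching problems I. *J. Algorithms*, 1980.

Beznosikov, A., Samokhin, V., and Gasnikov, A. Distributed saddle-point problems: Lower bounds, near-optimal and robust algorithms. arXiv:2010.13112, 2020.

Beznosikov, A., Scutari, G., Rogozin, A., and Gasnikov, A. Distributed saddle-point problems under data similarity. *NeurIPS*, 2021.

Blikstad, J., van den Brand, J., Efron, Y., Mukhopadhyay, S., and Nanongkai, D. Nearly optimal communication and query complexity of bipartite matching. *FOCS*, 2022.

Blum, A. and Kalai, A. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

van den Brand, J., Song, Z., and Weng, A. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

Cohen, M., Musco, C., and Pachocki, J. Online row sampling. *APPROX*, 2016.

Cover, T. Universal portfolios. *Mathematical Finance*, 1991.

van Erven, T. and Koolen, W. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.

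Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

Gholizadeh, H. and Jiang, Y. A subquadratic two-party communication protocol for minimum cost flow. arXiv:2510.03427, 2025.

Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying generalized linear models. *STOC*, 2024.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

Kovalev, D., Koloskova, A., Jaggi, M., Richtárik, P., and Stich, S. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! *AISTATS*, 2021.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

Luo, R., Rodomanov, A., and Stich, S. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

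Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

Shen, Z., Mokhtari, A., Zhou, T., Zhao, P., and Qian, H. Towards more efficient stochastic decentralized learning: Faster convergence and sparse communication. *ICML*, 2018.

Solodov, M. and Svaiter, B. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 1999.

Tsitsiklis, J. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 1987.

Vempala, S., Wang, R., and Woodruff, D. The communication complexity of optimization. *SODA*, 2020.

Ying, Y., Wen, L., and Lyu, S. Stochastic online AUC maximization. *NIPS*, 2016.

## 9 Supplementary Material

Throughout this section, a quantity is called *polynomial* if it is at most $e^{O(\Lambda)}$.

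### 9.1 Proof of Proposition 1

Since $K$ is skew-symmetric, $G=G_{B_0}+\sum_iG_{A_i}$. For (a) and (b) it therefore suffices to consider one operator $A=A_i$ and to bound $|\langle A(x)-A(y),x-z\rangle|$ by $\sigma g$, where

$$g=G_A(x,y)+G_A(y,z)+G_A(z,x).$$

**(a)** Let $A=\partial f$, and define $D_f(p,p')=f(p)-f(p')-\langle A(p'),p-p'\rangle\ge0$. Then $G_A(p,p')=D_f(p,p')+D_f(p',p)$, and

$$\langle A(x)-A(y),x-z\rangle=D_f(z,x)+D_f(x,y)-D_f(z,y).$$

The right side has absolute value at most $g$.

**(b)** Let $p_1,p_2,p_3\in\mathbb R^2$ be the vertices of an equilateral triangle centered at $0$ with inradius $1$. Let $p\mapsto z_0+Zp$ be the affine map that sends them to $x,y,z$. On the triangle define $\hat A(p)=Z^\top A(z_0+Zp)$. This pullback preserves all inner products under consideration, as well as monotonicity and the Jacobian hypothesis. Applying that hypothesis to the two coordinate vectors gives

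$$|\operatorname{curl}\hat A|\le\varrho\operatorname{div}\hat A .$$

Write the affine interpolant of $\hat A$ at the vertices as $p\mapsto n_0+Sp+k\Omega p$. Here $S$ is symmetric, $k$ is a scalar, and $\Omega$ is the counterclockwise rotation by a right angle. For the three edge vectors $e$, the numbers $e^\top Se$ are the three nonnegative summands of $g$. The three matrices $ee^\top$ form a basis of the symmetric $2\times2$ matrices, so $\|S\|=O(g)$.

The field $\hat A_0(p)=\hat A(p)-n_0-k\Omega p$ is monotone and satisfies $\hat A_0(p_j)=Sp_j$. Hence, for $p$ in the triangle,

$$\langle\hat A_0(p),p_j-p\rangle\le\langle Sp_j,p_j-p\rangle\le O(g).$$

Taking convex combinations gives $\langle\hat A_0(p),p'-p\rangle\le O(g)$ for every $p'$ in the triangle. Let $\mathcal D$ be the disc of radius $\frac12$ about $0$. For $p\in\mathcal D$, the triangle contains the disc of radius $\frac12$ about $p$. Therefore $\|\hat A_0\|=O(g)$ on $\mathcal D$.

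By Green's theorem, the integrals of $\operatorname{div}\hat A_0$ and $\operatorname{curl}\hat A_0$ over $\mathcal D$ are $O(g)$ in absolute value. Since $\operatorname{div}\hat A=\operatorname{div}\hat A_0$ and $\operatorname{curl}\hat A=\operatorname{curl}\hat A_0+2k$,

$$2|k|\operatorname{area}(\mathcal D)\le\varrho\int_{\mathcal D}\operatorname{div}\hat A_0+\Big|\int_{\mathcal D}\operatorname{curl}\hat A_0\Big|=O\big((1+\varrho)g\big).$$

Finally, $\langle A(x)-A(y),x-z\rangle=\langle(S+k\Omega)(p_1-p_2),p_1-p_3\rangle$, which is $O((1+\varrho)g)$ in absolute value.

**(c)** Put $A_i'=A_i+\mu I$ and $G_i=G_{A_i'}$, so that $G=\sum_iG_i$. Cocoercivity and strong monotonicity give

$$|\langle A_i'(x)-A_i'(y),x-z\rangle|\le\sqrt{L/\mu}\,\sqrt{G_i(x,y)G_i(x,z)}$$

and

$$\mu|\langle x-y,x-z\rangle|\le\sqrt{G_i(x,y)G_i(x,z)}.$$

Add these bounds, apply the AM–GM inequality and sum over $i$. This gives (ii) with constant $\frac12(1+\sqrt{L/\mu})\le\sqrt{L/\mu}$. ∎

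### 9.2 Proof of Lemma 1

For an uncoupled problem take $\tilde K=0$ and $P=\frac\delta6I$. Otherwise let $h_i=(a_i;b_i)\in\mathbb R^{2d}$ and $Q=\sum_ih_ih_i^\top$. In terms of the $d\times d$ blocks of $Q$, we have $M=Q_{11}+Q_{22}$ and $K=Q_{12}-Q_{21}$. Put

$$\nu=\delta/24,\qquad L=\lfloor\log_2N\rfloor+1,\qquad \xi'=\xi/(4L).$$

We use merge-and-reduce (Bentley & Saxe, 1980). To *reduce* a list of vectors, apply Fact 2 with accuracy $\xi'$ and absorb the square roots of the weights into the vectors. Then round the nonzero entries finely enough that the sum of outer products changes by at most $\nu/(4N)$ in norm.

Each node reduces its own list and labels the result level $1$. It then collects the lists of its children. While it holds two lists of equal level, it replaces them by the reduction of their union, at the next level. It sends the remaining lists to its parent, and the root broadcasts its own remaining lists.

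A list of level $k$ represents $2^{k-1}$ nodes, so there are at most $L$ levels. Each link therefore carries at most $2L$ lists, each consisting of $O(dL^2/\xi^2)$ vectors that are $2s$-sparse. All norms and list lengths are polynomial, so $O(\Lambda)$ bits per entry suffice. This proves the communication bound.

Let $\tilde Q$ be the sum of the outer products of the broadcast vectors. Each input vector passes through at most $L$ reductions, and there are at most $2N$ reductions in total. Later reductions amplify a rounding error by at most $(1+\xi')^L\le2$. Hence

$$-Y\preceq\tilde Q-Q\preceq Y,\qquad Y=\xi Q+\nu I .$$

It follows that $|p^\top(\tilde Q-Q)p'|\le\|p\|_Y\|p'\|_Y$ for all $p,p'$. Define $\tilde K=\tilde Q_{12}-\tilde Q_{21}$ and $\tilde M=\tilde Q_{11}+\tilde Q_{22}\succeq0$. By the Cauchy–Schwarz inequality,

$$|u^\top(\tilde K-K)v|\le\|u\|_{Y_{11}}\|v\|_{Y_{22}}+\|u\|_{Y_{22}}\|v\|_{Y_{11}}\le\|u\|_{\xi M+2\nu I}\,\|v\|_{\xi M+2\nu I}.$$

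Since $\xi\le\frac12$, we also have $\frac12M-2\nu I\preceq\tilde M\preceq\frac32M+2\nu I$. Thus $P=2\xi\tilde M+4\nu I$ satisfies $P\succeq4\nu I$ and

$$\xi M+2\nu I\preceq P\preceq3\xi M+6\nu I .$$

These inequalities give the claims. ∎

### 9.3 Proof of Lemma 2

The case $a=0$ is trivial. Fact 1 gives $\mathbb EX^4=O(a^4)$, and it gives $\mathbb E[X^2e^{2|X|}]=O(a^2)$ when $a\le\frac14$. Hölder's inequality gives $\mathbb E|X|\ge a^3/(\mathbb EX^4)^{1/2}$. So there is a universal $C_1\ge1$ such that, whenever $a\le\frac14$,

$$\mathbb E|X|\ge a/C_1,\qquad \mathbb E[X^2e^{2|X|}]\le C_1a^2 .$$

Set $C_0=C_1(2C_1+2)\ge4$. Apply $e^z\le1+z+\frac12z^2e^{|z|}$ with $z=X-\alpha'|X|$, for which $|z|\le2|X|$. This yields

$$\mathbb E\,e^{X-\alpha'|X|}\le1+\frac{\alpha'a}{C_0}-\frac{\alpha'a}{C_1}+\frac{2C_1\alpha'a}{C_0}=1-\frac{\alpha'a}{C_0}.\qquad∎$$

### 9.4 Proof of Lemma 3

Condition (i) and Lemma 1 give $\|B(x)\|\le4mV^2$, $\|P\|\le4mV^2$ and $\|\tilde K\|\le6mV^2$. Hence

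$$\sum_{j=0}^m\|v_j\|\le27mV^2<W .$$

The rest of the proof uses only that this sum is at most $W$ and that the $v_j$ are determined before an index is selected. In particular $\omega$ is polynomial, so the number of iterations has a deterministic bound. The function $H$ remains convex, and $H(0)=0$.

**Upper bound on the mass.** Let $Z(H)=\int_{\mathcal C}e^{-H}$. An update with index $j$ multiplies $Z$ by $\mathbb E_{\pi_H}e^{X-\alpha_j|X|}$, where $X=\beta\ell_j/\omega_j$. By (4) and Fact 1, $X$ is centered and log-concave. By (6), its standard deviation $a=\beta\|v_j\|_H/\omega_j$ is at most $\alpha_j/C_0$.

Call the update *active* if $\omega_j\ge2$. In that case $a\ge\alpha_j/(2C_0)$. By Lemma 2, no update increases $Z$, and the final $H$ of the phase satisfies

$$\log\frac{Z(H)}{Z(0)}\le-\frac1{2C_0^2}\sum_{\text{active updates}}\alpha_j^2 .$$

**Lower bound on the mass.** Fix $p\in\mathcal C$, and put $\lambda=1/(1+2\|H\|_\infty)$, where the supremum norm is taken on $\mathcal C$. The set $(1-\lambda)p+\lambda\mathcal C$ lies in $\mathcal C$ and has volume $\lambda^{d+1}Z(0)$. By convexity, $H\le H(p)+1$ on this set. Thus $Z(H)\ge\lambda^{d+1}Z(0)e^{-H(p)-1}$. Combining the two bounds gives

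$$-H(p)+\frac1{2C_0^2}\sum_{\text{active updates}}\alpha_j^2\ \le\ 1+(d+1)\log\big(1+2\|H\|_\infty\big).\tag{8}$$

**Taking expectations.** Index $j$ is selected with probability $\eta\omega_j$, and it then increases $\|H\|_\infty$ by at most $4\beta\|v_j\|/\omega_j$. The step sizes add up to $J\Delta$, so $\mathbb E\|H\|_\infty\le4\Theta W$. By Jensen's inequality, the right side of (8) has expectation at most

$$D_0=1+(d+1)\log(1+8\Theta W)=O(d\Lambda).$$

The inequality $\log(1+z)\le\sqrt z$ and the choice of $\Theta$ give $D_0/\Theta\le\delta$.

**Regret.** Take $p=(1,w)$, so that $\ell_j(p)=\langle v_j,x-w\rangle$. Summing the conditional expectations of the updates gives

$$\mathbb E[-H(p)]=\Theta\,\overline{\mathbb E}\Big[\sum_j\big(\langle v_j,x-w\rangle-\alpha_j|\langle v_j,x-w\rangle|\big)\Big].$$

By (8) this is at most $D_0$, which proves the first claim.

**Counts.** Take $p=0$ in (8). The expected number of active updates with $j\ge1$ is $O(d\Lambda/\alpha^2)=O(d\sigma^2\Lambda)$. The expected number with $j=0$ is $O(d\Lambda/\alpha_0^2)=O(d(\sigma^2+R)\Lambda)$.

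An iteration makes an inactive update with probability at most $\eta(m+1)$. The expected number of such updates is therefore at most $J\Delta(m+1)=J$. Only the last iteration of an epoch can select nothing. Since $J=O(R)$, both counts follow. ∎

### 9.5 Proof of Lemma 4

Put $e=x-c$ and $E=K-\tilde K$. The matrix $E$ is skew-symmetric, and Lemma 1 gives $\|Ee\|_{P^{-1}}\le\|e\|_P$. Therefore

$$\langle r,e\rangle=-\|e\|_P^2,\qquad \|r\|_{P^{-1}}^2=\|Ee\|_{P^{-1}}^2+\|e\|_P^2\le2\|e\|_P^2 .$$

Fix an epoch, and let $\operatorname{av}$ denote the $\eta$-weighted average over it. Since $r$ is affine in $x$, the next center is $c^+=\mathrm{Proj}_P(c-\frac12P^{-1}\bar r)$, where $\bar r=\operatorname{av}r$. The projection is nonexpansive, so

$$\begin{aligned}
\|c^+-w\|_P^2&\le\|c-w\|_P^2-\langle\bar r,c-w\rangle+\tfrac14\|\bar r\|_{P^{-1}}^2\\
&\le\|c-w\|_P^2-\operatorname{av}\langle r,c-w\rangle+\tfrac12\operatorname{av}\|e\|_P^2 .
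\end{aligned}$$

Substituting $\langle r,c-w\rangle=\langle r,x-w\rangle+\|e\|_P^2$ gives

$$\operatorname{av}\Big[\langle r,x-w\rangle+\tfrac12\|e\|_P^2\Big]\le\|c-w\|_P^2-\|c^+-w\|_P^2 .\tag{9}$$

Average (9) over the $J$ epochs. The right side telescopes, and the first center is $y$. ∎

### 9.6 Proof of Lemma 5

**Exact messages.** By (5),

$$\sum_{j=0}^mv_j=B(x)-r+\tfrac18\chi\psi .\tag{10}$$

The choice of $\chi$ gives $\chi\langle\psi,x-w\rangle\ge h-\Gamma_w$. Adding Lemmas 3 and 4 therefore yields

$$\begin{aligned}
\overline{\mathbb E}\Big[\langle B(x),x-w\rangle+\frac h8\Big]\le{}&\frac{\Gamma_w}8+\frac{\|y-w\|_P^2}J+\delta\\
&+\overline{\mathbb E}\Big[\alpha U_w+\alpha_0|\langle v_0,x-w\rangle|-\tfrac12\|x-c\|_P^2\Big].
\end{aligned}\tag{11}$$

Solving (10) for $v_0$ shows that

$$|\langle v_0,x-w\rangle|\le U_w+|\langle B(x),x-w\rangle|+h+\Gamma_w+|\langle r,x-w\rangle| .$$

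For the last term we use Lemma 4, inequality (7), and $\alpha_0^2R\le\frac1{100}=\alpha\sigma$:

$$\begin{aligned}
\alpha_0|\langle r,x-w\rangle|&\le\sqrt2\,\alpha_0\|x-c\|_P\|x-w\|_P\\
&\le\tfrac12\|x-c\|_P^2+\alpha_0^2\|x-w\|_P^2\\
&\le\tfrac12\|x-c\|_P^2+\alpha\sigma G(x,w)+\delta .
\end{aligned}$$

Insert these bounds into (11) and use $\alpha_0\le\alpha$. This proves the lemma with $2\delta$ in place of $3\delta$.

**Rounded messages.** Let entries be rounded toward zero to multiples of $\zeta$. Each node rounds its vectors $v_i$ before computing their weights. It also rounds its summands of $\phi$, $Ky$, $Kc$ and $K\bar x$, after which the partial sums are exact. All nodes use the same rounded values.

We apply the preceding argument to the trajectory actually followed, so no error has to be propagated between iterations. Three points change.

1. Lemma 3, including its counts, holds for the vectors actually used, because their norms still add up to at most $W$. Each of them differs from its expression in (5), with the sign $\chi$ actually used, by a polynomial multiple of $\zeta$.
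2. The sign is computed from an approximation $\hat\psi$ of $\psi$. It still satisfies $\chi\langle\psi,x-y\rangle\ge h-4\|\hat\psi-\psi\|$.
3. The projection is nonexpansive, and $\|P\|$ and $\|P^{-1}\|$ are polynomial. Rounding therefore adds at most a polynomial multiple of $\zeta$ to the right side of (9).

The total additional error is a polynomial multiple of $\zeta$. It is at most $\delta$ for a suitable $\zeta=e^{-O(\Lambda)}$. All transmitted numbers have polynomial size, so each takes $O(\Lambda)$ bits. ∎

### 9.7 Proof of Theorem 1

**Accuracy.** Fix a phase, and write

$$X=\overline{\mathbb E}[\Phi(x)],\qquad Y=\overline{\mathbb E}[G(x,y)],\qquad \bar h=\overline{\mathbb E}[h],\qquad \Gamma=\Phi(y).$$

All four quantities are nonnegative.

First apply Lemma 5 with $w=y$. Here $\Gamma_y=0$, and (ii) gives $U_y\le2\sigma G(x,y)$. Also $\langle B(x),x-y\rangle=G(x,y)+\langle\psi,x-y\rangle$, which lies within $h$ of $G(x,y)$. Hence

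$$Y-\tfrac78\bar h\le\alpha(6\sigma Y+2\bar h)+3\delta\le0.06Y+0.02\bar h+3\delta,$$

and so

$$Y\le\bar h+4\delta .\tag{12}$$

Next apply Lemma 5 with $w=z^*$. Here $\Gamma_{z^*}=\Gamma$. By (3), (ii) and (7),

$$U_{z^*}\le\sigma\big(G(x,y)+\Gamma+\Phi(x)\big),\qquad \frac{\|y-z^*\|_P^2}J\le\frac\Gamma8+\delta .$$

Using also $G(x,z^*)\le\Phi(x)$, we obtain

$$X+\frac{\bar h}8\le\frac\Gamma4+0.04\,(X+Y+\bar h+\Gamma)+4\delta .$$

After substituting (12), the coefficient of $\bar h$ on the right is $0.08<\frac18$. Thus $0.96X\le0.29\Gamma+4.16\delta$, and

$$\mathbb E[\Phi(y^+)\mid y]\le\tfrac13\Phi(y)+5\delta .$$

Initially $\Phi\le8mV^2$. After $T$ phases,

$$\mathbb E\Phi(y)\le3^{-T}\cdot8mV^2+7.5\,\delta\le\epsilon .$$

**Communication.** In one phase, each tree link carries:

- $O(\Lambda)$ bits for each iteration;
- $O(s\Lambda)$ bits for each sparse broadcast;
- $O(d\Lambda)$ bits for each of the $O(J)$ dense aggregations.

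These counts are the same for all tree links. By Lemma 3 and $s\le d$, the busiest link carries $O(d(s\sigma^2+R)\Lambda^2)$ bits per phase in expectation. There are $T=O(\Lambda)$ phases. This gives the iteration bound, and also the bit bound for uncoupled problems, where we take $\tau=0$ and hence $R=1$.

In general we add the $O(ds\xi^{-2}\Lambda^4)$ bits of Lemma 1. The choice of $\xi$ gives

$$R\le1+3s^{1/3}\tau^{2/3},\qquad s\xi^{-2}\le4s+s^{1/3}\tau^{2/3}.$$

The total is therefore $O\big(d(s\sigma^2+s^{1/3}\tau^{2/3})\Lambda^4\big)$. ∎
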